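# Sharp Limits on Herding in a Random Actions Model with Heavy-Tailed Choice Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Random Actions model, an agent acts on the sign of its log-odds opinion plus logistic noise. Abrahamsson, Danev and Larsson proved that this model converges to consensus almost surely and in $r$th mean. We determine how far these conclusions extend when all agents share an arbitrary continuous, symmetric noise law with unbounded support. We assume that the network has one maximal strongly connected component, possibly a stubborn agent. The non-stubborn agents start with opinions in $(0,1)$, and at least one of them lies on a directed cycle.

Almost sure convergence to consensus holds if and only if the noise has a finite mean. The distance to consensus vanishes in $r$th mean if and only if an explicit series diverges, and the network enters this series only through the size of its largest component. For tails at least as heavy as Cauchy, we prove matching lower and upper bounds on the rate. Between the two thresholds, a network with a stubborn agent converges in every mean but not almost surely. A network without one is close to consensus with probability tending to one, yet reverses its consensus infinitely often.

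## I. Introduction

Models with continuous opinions and discrete actions were proposed by Martins [3] as a way of explaining lasting disagreement. In the Random Actions (RA) model of Leshem and Scaglione [2], agent $i$ takes an action $a_{t,i}\sim\mathrm{Bernoulli}(x_{t,i})$, and the opinions evolve by

$$x_{t+1}=(1-\alpha)x_t+\alpha Wa_t, \tag{1}$$

where $W$ is a stochastic matrix and $0<\alpha<1$.

Abrahamsson, Danev and Larsson [1] gave a rigorous proof that, on a strongly connected network, $x_t$ converges almost surely to $\mathbf 0$ or $\mathbf 1$. They also treated reducible networks, a stubborn agent, and convergence in $r$th mean. Their objection to the argument in [2] was that $x_{t,i}(1-x_{t,i})$ may vanish in mean square while $x_{t,i}$ alternates between the extremes. They illustrated this with a deterministic sequence that (1) cannot produce. In closing, they pointed to nonlinearity as a way of escaping consensus.

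We keep (1) and ask how much the choice of actions must change before these theorems fail. Let

$$a_{t,i}=1\quad\text{if and only if}\quad \log\frac{x_{t,i}}{1-x_{t,i}}+\xi_{t,i}>0, \tag{2}$$

where the $\xi_{t,i}$ are independent copies of a noise variable $\xi$. Logistic noise gives exactly the RA model.

Besides [1], the closest work is that of Arieli, Babichenko and Mueller-Frank [4], who gave sufficient conditions for random decision rules to produce agreement on strongly connected networks. Aletti, Crimaldi and Ghiglietti [5] kept linear action probabilities and varied the step size instead.

The process is also an iterated function system with place-dependent probabilities. Such systems are usually studied under Dini or Hölder conditions [6], [7], which fail here when $\mathbb E|\xi|=\infty$. Stenflo [8] showed that, without these conditions, strictly positive probabilities can admit several stationary laws. Producing a phase transition through slowly decaying chances of ending a run is an idea familiar from Hofbauer's examples [9]. To our knowledge, the network thresholds and rates below are new.

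## II. Contributions

Put $\lambda=1-\alpha$, and let $f(x)$ be the probability of action 1 at opinion $x$. Define

$$G(n)=\prod_{s=1}^{n-1}\bigl(1-f(\lambda^s)\bigr),\qquad m_k(t)=\sum_{n=1}^{t}G(n)^k .$$

The product $G$ generalizes the one in [1, Lemma 5]. Let $K$ be the size of the largest strongly connected component, and write $m=m_K$. The distance to consensus is

$$d(x)=\min\{\|x\|_\infty,\|\mathbf 1-x\|_\infty\}.$$

Under the assumptions of Section III, we prove the classification in Table I.

**Table I.** Modes of convergence to consensus.

| Noise | Almost sure | $d(x_t)\to0$ in $L^r$ | $L^r$ or probability, stubborn agent | $L^r$ or probability, no stubborn agent |
|---|---|---|---|---|
| Finite mean | yes | yes | yes | yes |
| Infinite mean, $m(\infty)=\infty$ | no | yes | yes | no |
| $m(\infty)<\infty$ | no | no | no | no |

For tails at least as heavy as Cauchy, we further prove that $\mathbb E\,d(x_t)^r$ has exact order $(1+\log m(t))^{D-1}/m(t)$. Here $D$ counts largest components along a path in the Hasse diagram of the network.

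The positive result for finite mean uses the trapping idea of [1] and is in the spirit of [4]. Our contributions are its converse, the second threshold, and the rate. The main difficulty is that one dissenting action unsettles only some of the agents, so the process does not start afresh. Lemma 4 shows that this changes the truncated mean waiting time by at most a constant factor, however irregular the noise tail is.

Section III defines the model, and Section IV proves the theorems. Section V returns to the counterexample of [1]. Sections VI and VII discuss the results. The lemmas are proved in the appendix.

## III. Models and Definitions

### A. The network

There are $N$ agents, and $w_{ij}>0$ denotes an edge from $j$ to $i$. A *component* is a strongly connected component. We assume that there is exactly one maximal component, called the *root*, so that every agent can be reached from it.

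The initial state is deterministic, and we allow two cases.

- There is no stubborn agent, and $x_0\in(0,1)^N$.
- The root is one *stubborn* agent with opinion 0, and all other opinions start in $(0,1)$.

Agents that are not stubborn are called *regular*. The *size* of a component is its number of agents, except that the stubborn agent and any single agent without a self-loop have size 0. We assume that the largest size $K$ is at least 1, which is automatic in the first case. Let $D$ be the largest number of components of size $K$ that one directed path can visit.

### B. The noise

The law of $\xi$ is continuous and symmetric, with unbounded support. Thus $f$ is continuous and nondecreasing, $f(0)=0$, $f>0$ on $(0,1]$, and $f(1-x)=1-f(x)$. Moreover,

$$f(\lambda^s)=\mathbb P\bigl(\xi>\log(\lambda^{-s}-1)\bigr). \tag{3}$$

Hence $\mathbb E|\xi|<\infty$ is equivalent to $\sum_s f(\lambda^s)<\infty$, and so to $G(\infty)>0$.

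We say that the tails are at least as heavy as Cauchy if

$$\liminf_{u\to\infty}u\,\mathbb P(\xi>u)>0. \tag{H}$$

Under (H), fix $\gamma\in(0,1)$ such that $f(\lambda^s)\ge\gamma/s$ for all $s\ge1$. Otherwise put $\gamma=0$.

### C. Probability model and notation

Unless stated otherwise, we realize the actions as $a_{t,i}=\mathbb I\{U_{t,i}\le f(x_{t,i})\}$, with independent uniform variables $U_{t,i}$. This construction preserves the coordinatewise order of initial states. The dynamics are also symmetric under exchanging 0 and 1. We write $\mathcal F_t$ for the history of actions before time $t$.

Let $B$ be the submatrix of $W$ belonging to a component. The *isolated* component evolves by $x_{t+1}=\lambda x_t+\alpha Ba_t$. The root always evolves in this way. Any other component does so while all its outside neighbors take action 0.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $W,\alpha,f,x_0$ and $r$, but not on time indices. Since $G$ decreases,

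$$m_k(1)=1,\qquad m_k(n)\le m_k(t)\le (t/n)\,m_k(n)\quad(n\le t). \tag{4}$$

Let $w$ be the smallest positive entry of $W$. Fix a positive integer power $\delta$ of $\lambda$ such that $\delta\le\lambda\alpha w$ and $\delta\le\lambda\min\{x_{0,i},1-x_{0,i}\}$ for every regular $i$. Put

$$h(n)=f(\delta\lambda^n)\le\tfrac12,\qquad H(n)=\prod_{s=0}^{n-1}(1-h(s)),\qquad \eta=h(N).$$

The products $H$ and $G$ differ by a fixed shift of indices, so $H(n)\asymp G(n+1)$.

## IV. Results

We bound the disagreement in one component from below by a process with exact renewals, and from above by a monotone process. The two bounds match, and we then carry them through the Hasse diagram. We begin with estimates on the sums $m_k$.

**Lemma 1.** *Let $1\le n\le t$ and $\rho=m(n)/m(t)$. Then:*

*(i) $\rho\gtrsim(n/t)^{1-\gamma}$;*

*(ii) $m_k(n)/m_k(t)\lesssim\rho^{1+\gamma}$ for $1\le k<K$;*

*(iii) $\min\{1,nf(\lambda^{t-n})\}\lesssim\rho^{1+\gamma}$.*

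Next, a short stretch of suitable noise forces unanimity.

**Lemma 2.** *Let $B$ be the submatrix of $W$ on a set of agents, all reachable from agent $j$ within that set. Suppose that vectors $z_t$ with entries in $[0,1]$ satisfy $z_{t+1}\le\lambda z_t+\alpha Ba_t$, where $a_{t,i}=\mathbb I\{U_{t,i}\le f(z_{t,i})\}$. If $z_{s,j}\le1-\delta$, and $U_{t,i}>1-\eta$ for all $i$ in the set and $s\le t<s+N$, then $a_{s+N-1}=\mathbf 0$.*

After $l$ rounds in which all actions are 0, all opinions are at most $\lambda^l$. Therefore, whenever a root agent has $x_{s,j}\le1-\delta$,

$$\mathbb P\bigl(a_{s+N-1+l}=\mathbf 0\text{ for }0\le l<n\mid\mathcal F_s\bigr)\ge\eta^{N^2}G(n)^N. \tag{5}$$

For the lower bounds we define an *age process* on the regular agents, similar in form to the interacting chains of [10]. Take independent uniform variables $V_{t,i}$ and initial ages $\tau_{0,i}=0$. Agent $i$ *fires* at time $t$ if $V_{t,i}\le h(\tau_{t,i})$. If some $j$ with $w_{ij}>0$ fires at time $t$, then $\tau_{t+1,i}=0$. Otherwise $\tau_{t+1,i}=\tau_{t,i}+1$.

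Lower ages give more firings, and hence lower ages later. In the *isolated* age process of a component, only firings inside the component count. Its firings are thus a subset of those in the full process.

**Lemma 3.** *The opinions and ages can be coupled so that, for every regular $i$ and every $t$,*

$$\min\{x_{t,i},1-x_{t,i}\}\ge\delta\lambda^{\tau_{t,i}},$$

*and $a_{t,i}\ne a_{t-1,i}$ whenever $i$ fires at a time $t\ge1$. The same holds for an isolated component of positive size started from $\frac12\mathbf 1$, with its isolated age process.*

For a component of positive size, call $t$ a *restart* if $t=0$ or all its agents fire at time $t-1$. At a restart all its ages are zero. The restarts of the isolated age process therefore form a renewal process. Let $T$ be its first positive restart. The following lemma is the key estimate.

**Lemma 4.** *For a component of size $k\ge1$, we have $\mathbb P(T>n)\ge H(n)^k$ and $\mathbb E\min\{T,t\}\asymp m_k(t)$.*

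Let $u_t$ be the probability that $t$ is a restart of the isolated age process. Put $A_t=t+1-s$, where $s$ is the last restart in $[0,t]$.

**Lemma 5.** *The sequence $u_t$ is nonincreasing, and $\sum_{s<t}u_s\asymp t/m_k(t)$. If $k=K$ and (H) holds, then for $n\ge1$ and $t\ge0$,*

$$\mathbb P(A_t\le n)\gtrsim\min\{1,m(n)/m(t+1)\}.$$

Finally, we need the matching upper bound. Put $\kappa(\mathcal C)=1$ if the component $\mathcal C$ has size $K$, and $\kappa(\mathcal C)=1+\gamma$ otherwise.

**Lemma 6.** *Run a component $\mathcal C$, other than the stubborn agent, in isolation. Consider its actions at times $t-n,\dots,t-1$, where $1\le n\le t$. If $\mathcal C$ is the root, let $p(t,n)$ be the probability that they are not all equal. Otherwise, let it be the probability that they are not all 0. Then, uniformly in the initial state,*

$$p(t,n)\lesssim\bigl(m(n)/m(t)\bigr)^{\kappa(\mathcal C)}.$$

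### A. Almost sure convergence

**Theorem 1.** *Under the assumptions of Section III, the following hold.*

*(i) If $\mathbb E|\xi|<\infty$, then $x_t$ converges to a limit in $\{\mathbf 0,\mathbf 1\}$, almost surely and in $r$th mean for every $r>0$.*

*(ii) If $\mathbb E|\xi|=\infty$, then almost surely $d(x_t)\ge\delta$ infinitely often.*

*(iii) If $\mathbb E|\xi|=\infty$ and there is no stubborn agent, then almost surely both $\mathbf 0$ and $\mathbf 1$ are limit points of $(x_t)$. Moreover, $\mathbb Ex_t\to\frac12\mathbf 1$, and $x_t$ does not converge in probability.*

*Proof.* (i) Let $E$ be the event that all agents eventually repeat one common action forever. Fix a root agent $j$. If $x_{s,j}\le\frac12$, apply (5), and otherwise apply its mirror image. Letting $n\to\infty$ gives

$$\mathbb P(E\mid\mathcal F_s)\ge\eta^{N^2}G(\infty)^N>0\quad\text{for all }s.$$

By Lévy's zero-one law, $\mathbb P(E)=1$. Convergence in mean follows by boundedness.

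(ii) Choose a regular agent $j$ on a cycle, taking it in the root if there is no stubborn agent. Let $i$ be its successor on the cycle. Agent $j$ fires whenever $V_{t,j}\le h(t)$. Since $\sum_t h(t)=\infty$, this happens infinitely often almost surely. By Lemma 3, $x_{t,i}\in[\delta,1-\delta]$ infinitely often.

(iii) Now $i$ belongs to the root, so (5) applies at infinitely many times. Fix $n$ and $t_0$, and consider the event that $\|x_t\|_\infty\le\lambda^n$ for some $t\ge t_0$. Almost surely, its conditional probability given $\mathcal F_s$ does not tend to zero. By Lévy's law the event has probability one. Thus $\mathbf 0$ is a limit point, and by symmetry so is $\mathbf 1$.

The process started from $\frac12\mathbf 1$ has mean $\frac12\mathbf 1$ at all times. Let $S<\infty$ be the first time that $x_S\le\frac12\mathbf 1$. Monotonicity gives

$$\mathbb Ex_t\le\bigl(\tfrac12+\mathbb P(S>t)\bigr)\mathbf 1.$$

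Together with the mirror inequality, this gives $\mathbb Ex_t\to\frac12\mathbf 1$ from every interior initial state.

Suppose that $x_t\to X$ in probability. Every $x_s$ is interior, so $\mathbb E[X\mid\mathcal F_s]=\frac12\mathbf 1$ for all $s$. Hence $X=\frac12\mathbf 1$. But then $\mathbb P(a_t=\mathbf 0)\to2^{-N}$, and on this event $x_{t+1}=\lambda x_t$. This is a contradiction. ∎

### B. The threshold and rate for consensus in mean

For $j\ge1$, let $\phi_j$ be the distribution function of a product of $j$ independent uniform variables. Thus

$$\phi_j(\rho)=\rho\sum_{l=0}^{j-1}\frac{\log^l(1/\rho)}{l!}\qquad(0<\rho\le1),$$

and $\phi_j(\rho)=1$ for $\rho\ge1$. The function is concave on $[0,\infty)$, so

$$\phi_j(c\rho)\le c\,\phi_j(\rho)\qquad(c\ge1). \tag{6}$$

**Theorem 2.** *Under the assumptions of Section III, for every $r>0$,*

$$\mathbb E\,d(x_t)^r\to0\quad\text{if and only if}\quad\sum_{n\ge1}G(n)^K=\infty.$$

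*If the series converges, then $\inf_t\mathbb P(d(x_t)\ge\delta)>0$.*

*Proof.* Take a component of size $K$. Lemma 3 gives $\mathbb P(d(x_t)\ge\delta)\ge u_t$. If $m(\infty)<\infty$, then by Lemma 5 the nonincreasing sequence $u_t$ has averages bounded away from zero. Hence $\inf_tu_t>0$.

For the converse, fix $t\ge1$. For a set $Z$ of agents, let $L(Z)$ be the least $n\in\{1,\dots,t\}$ such that the actions of $Z$ at times $t-n,\dots,t-1$ are not all equal. Put $L(Z)=t+1$ if there is no such $n$. Let $\mathcal C^+$ consist of $\mathcal C$ and all agents from which it can be reached.

Attach an independent uniform variable $Y_{\mathcal C}$ to each component, independently of the process. For a directed path $\pi$ of distinct components, put

$$Y_\pi=\prod_{\mathcal C\in\pi}Y_{\mathcal C}^{1/\kappa(\mathcal C)}.$$

We claim that, for $y\ge1$,

$$\mathbb P\bigl(m(L(\mathcal C^+))\le y\bigr)\lesssim\sum_\pi\mathbb P\bigl(m(t+1)Y_\pi\le y\bigr), \tag{7}$$

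where the sum is over paths from the root to $\mathcal C$. It suffices to check $y=m(n)$ with $1\le n\le t+1$. For a regular root, (7) follows from Lemma 6 and (4). For a stubborn root it holds because $L=t+1$.

For another component $\mathcal C$, let $Z=\mathcal C^+\setminus\mathcal C$. This is the union of the sets $\mathcal B^+$ over the other components $\mathcal B$ with an edge into $\mathcal C$. All these sets contain the root, so $L(Z)=\min_{\mathcal B}L(\mathcal B^+)$.

Condition on all actions of $Z$, which are independent of the noise in $\mathcal C$. During the last $L(Z)-1$ rounds, $\mathcal C$ evolves in isolation, up to exchanging 0 and 1. We use Lemma 6 and (4) when $n<L(Z)$, and the bound 1 otherwise. This gives

$$
\begin{aligned}
\mathbb P\bigl(L(\mathcal C^+)\le n\bigr)
&\lesssim\mathbb E\min\Bigl\{1,\Bigl(\frac{m(n)}{m(L(Z))}\Bigr)^{\kappa(\mathcal C)}\Bigr\}\\
&\le\sum_{\mathcal B}\mathbb P\Bigl(m(L(\mathcal B^+))\le m(n)Y_{\mathcal C}^{-1/\kappa(\mathcal C)}\Bigr).
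\end{aligned}
$$

Induction down the Hasse diagram proves (7).

For the whole network, $L=\min_{\mathcal C}L(\mathcal C^+)$, and (1) gives $d(x_t)\le\lambda^{L-1}$. Since $m(n)\le n$,

$$\mathbb E\,d(x_t)^r\lesssim\sum_{n\ge1}\lambda^{r(n-1)}\sum_\pi\mathbb P\bigl(Y_\pi\le n/m(t)\bigr), \tag{8}$$

where $\pi$ now ranges over all paths starting at the root. A path has at most $N$ components, so $\mathbb P(Y_\pi\le\rho)\le\phi_N(\rho)$. By (6), the right side of (8) is $\lesssim\phi_N(1/m(t))$. This tends to zero when $m(\infty)=\infty$. ∎

**Theorem 3.** *Under the assumptions of Section III and condition (H), for every $r>0$ and all $t\ge1$,*

$$\mathbb E\,d(x_t)^r\asymp\frac{(1+\log m(t))^{D-1}}{m(t)}.$$

*Proof.* The right side is comparable to $\phi_D(1/m(t))$.

*Upper bound.* Write $Y_\pi=Y'Y''$, where $Y'$ collects the factors from components of size $K$. There are at most $D$ such factors. Since $\gamma>0$, we also have $\mathbb E[1/Y'']\le(1+1/\gamma)^N$. By (6),

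$$\mathbb P(Y_\pi\le\rho)\le\mathbb E\,\phi_D(\rho/Y'')\lesssim\phi_D(\rho).$$

Substituting this in (8) and using (6) again gives the upper bound.

*Lower bound.* Let $\mathcal C_1,\dots,\mathcal C_D$ be components of size $K$, in order along a path. Define $A^j_t$ like $A_t$, using the restarts of $\mathcal C_j$ in the full age process. We prove by induction that, for $y\ge1$ and $t\ge0$,

$$\mathbb P\bigl(m(A_t^j)\le y\bigr)\gtrsim\phi_j\bigl(y/m(t+1)\bigr). \tag{9}$$

By (4) and (6), it suffices to check $y=m(n)$. The case $j=1$ follows from Lemma 5. In the induction step we may assume $t\ge N$, since each fixed time is a restart with positive probability.

Let $i$ be the first agent outside $\mathcal C_j$ on a path from $\mathcal C_j$ to $\mathcal C_{j+1}$. Let $Z$ be the set of agents reachable from $i$, including $i$. None of them can reach $\mathcal C_j$, so their variables $V$ are independent of the restarts of $\mathcal C_j$.

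Condition on these restarts, and let $s$ be the last one in $[0,t-N]$. Then $\tau_{s,i}=0$. With probability at least $\eta^{N^2}$, all variables $V$ of $Z$ at times $s,\dots,s+N-1$ are at most $\eta$. On this event, an agent at distance $l$ from $i$ fires at every time from $s+l$ to $s+N-1$. Hence $s+N$ is a restart of $\mathcal C_{j+1}$.

From then on, the restarts of $\mathcal C_{j+1}$ include those of a fresh isolated age process. The time remaining until $t$ is $A^j_{t-N}-1$. Let $Y$ be an independent uniform variable. Lemma 5 and the induction hypothesis give

$$
\begin{aligned}
\mathbb P(A_t^{j+1}\le n)
&\gtrsim\mathbb E\min\{1,m(n)/m(A^j_{t-N})\}\\
&=\mathbb P\bigl(m(A^j_{t-N})\le m(n)/Y\bigr)\\
&\gtrsim\mathbb E\,\phi_j\Bigl(\frac{m(n)}{Y\,m(t+1)}\Bigr)
=\phi_{j+1}\Bigl(\frac{m(n)}{m(t+1)}\Bigr).
\end{aligned}
$$

This proves (9). If $A_t^D=1$, then $d(x_t)\ge\delta$ by Lemma 3. Taking $j=D$ and $y=1$ in (9) completes the proof. ∎

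### C. Examples arbitrarily close to the RA model

Fix $\varepsilon\in(0,1]$ and $\sigma>0$. Let the noise be Cauchy with scale $\sigma$ with probability $\varepsilon$, and logistic otherwise. Then

$$f(x)=(1-\varepsilon)x+\varepsilon\Bigl(\frac12+\frac1\pi\arctan\Bigl(\frac1\sigma\log\frac{x}{1-x}\Bigr)\Bigr). \tag{10}$$

This function is strictly increasing, analytic on $(0,1)$, and uniformly within $\varepsilon$ of the RA rule $f(x)=x$. Put

$$\theta=\frac{\varepsilon\sigma}{\pi\log(1/\lambda)}.$$

**Corollary 1.** *For the rule (10), under the assumptions of Section III, convergence to consensus has probability zero. For every $r>0$, as $t\to\infty$,*

$$
\mathbb E\,d(x_t)^r\asymp
\begin{cases}
t^{K\theta-1}(\log t)^{D-1}, & K\theta<1,\\[2pt]
(\log\log t)^{D-1}/\log t, & K\theta=1,\\[2pt]
1, & K\theta>1.
\end{cases}
$$

*Proof.* By (3), $f(\lambda^s)=\theta/s+O(s^{-2})$, so $G(n)\asymp n^{-\theta}$. Thus $m(t)$ has order $t^{1-K\theta}$, $\log t$ or $1$ in the three cases. Apply Theorems 1(ii) and 3. ∎

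For every $\varepsilon$, all three cases occur as $\sigma$ varies. With a stubborn agent we have $d(x_t)=\|x_t\|_\infty$. So for $K\theta\le1$, the conclusion of [1, Corollary 2(ii)] on convergence in mean survives, while that of [1, Corollary 1] on almost sure convergence fails.

## V. The Counterexample of [1] Revisited

The behavior that [1] used against the argument of [2] can occur under the update rule (1) itself.

**Corollary 2.** *Let $W$ be irreducible and $x_0\in(0,1)^N$. Use the rule (10) with $N\theta\le1$. Then:*

*(i) $x_{t,i}(1-x_{t,i})\to0$ in $r$th mean for all $i$ and all $r>0$;*

*(ii) $x_t$ converges in distribution to the uniform law on $\{\mathbf 0,\mathbf 1\}$;*

*(iii) $x_t$ does not converge in probability, and almost surely has both $\mathbf 0$ and $\mathbf 1$ as limit points.*

*Proof.* Here $K=N$. Since $x_i(1-x_i)\le d(x)$, Corollary 1 gives (i). It also shows that every subsequential limit law is supported on $\{\mathbf 0,\mathbf 1\}$. Theorem 1(iii) identifies the mean of that law, which gives (ii), and it also gives (iii). ∎

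Thus the conclusion of [1, Lemma 4], concentration near the two consensus corners, can hold while that of [1, Theorem 1] fails. There is no conflict with the theorem for the RA model, whose noise has a finite mean.

Part (i) cannot be strengthened to almost sure convergence under any choice rule that retains (iii). Indeed, (1) gives $|x_{t+1,i}-x_{t,i}|\le\alpha<1$. On a path where $x_{t,i}(1-x_{t,i})\to0$, the opinion therefore cannot keep changing sides, and it converges.

## VI. Discussion

### A. The role of the network

The threshold in Theorem 2 does not depend on the values of the positive weights. For example, let a stubborn agent head a directed path of $n$ regular agents, each with a self-loop. Use (10) with $1/n<\theta<1$. Then $K=1$ and $D=n$, so consensus is approached in mean at the rate $t^{\theta-1}(\log t)^{n-1}$.

Now add an edge from the last regular agent to the first, and renormalize that row of $W$. Then $K=n$, and consensus is lost, however small the new weight is.

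The exponent $D$ has an analogue in Rothblum's index theorem [12]. There, chains of classes with maximal spectral radius determine the index of the leading eigenvalue of a nonnegative matrix. Here component size takes the place of spectral radius.

### B. The assumptions

Theorem 3 needs some condition on the tails. In the RA model with a stubborn agent, $m(t)\asymp t$, while $\mathbb Ex_t=(\lambda I+\alpha W)^tx_0$ decays exponentially. We have not determined the exact rate for general noise outside (H). Our proofs also use that the noise law is symmetric and common to all agents.

## VII. Conclusions

For the networks and noise laws of Section III, the almost sure convergence proved in [1] extends exactly as far as the noise has a finite mean. Closeness to consensus in mean extends further, exactly as far as $\sum_nG(n)^K$ diverges. The first boundary depends only on the noise. The second also depends on the step size and on the largest group of mutually influencing agents. With Cauchy noise of scale $\sigma$, that group may have at most $\pi\log(1/(1-\alpha))/\sigma$ members.

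## Appendix

*Proof of Lemma 1.* For $s\ge n$,

$$\frac{G(s)}{G(n)}\le\exp\Bigl(-\gamma\sum_{j=n}^{s-1}\frac1j\Bigr)\le(n/s)^\gamma .$$

Also $nG(n)^K\le m(n)$. Hence

$$m(t)\le m(n)+\frac{m(n)}n\sum_{s=n+1}^t(n/s)^\gamma\lesssim m(n)(t/n)^{1-\gamma},$$

which is (i).

For (ii) and (iii) we may assume $\rho\le1/4$, and then $t\ge4n$ by (4). Put $q=\lfloor n/(2\rho)\rfloor+1$. Then $m(q-1)\le m(t)/2$ by (4), and $G(q)\le(2\rho)^\gamma G(n)$. Part (ii) follows from

$$m_k(t)\ge\tfrac12G(q)^{k-K}m(t),\qquad m_k(n)\le G(n)^{k-K}m(n).$$

The last $n$ terms of $m(t)$ sum to at most $m(n)\le m(t)/4$. Thus $\sum_{s=q}^{t-n}G(s)^K\ge m(t)/4$. For $s$ in this range,

$$f(\lambda^{t-n})G(s)^K\le G(q)^{K-1}\bigl(G(s)-G(s+1)\bigr).$$

Summing gives $f(\lambda^{t-n})m(t)/4\le G(q)^K\le(2\rho)^\gamma m(n)/n$, which proves (iii). ∎

*Proof of Lemma 2.* Since $B\mathbf 1\le\mathbf 1$,

$$\mathbf 1-z_{t+1}\ge\lambda(\mathbf 1-z_t)+\alpha B(\mathbf 1-a_t).$$

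During the $N$ rounds in question, an agent with $1-z_{t,i}\ge\delta\lambda^N$ has $f(z_{t,i})\le1-\eta$, so it takes action 0. Thus, once $1-z_{t,i}\ge\delta$, agent $i$ takes action 0 in all the remaining rounds. Each of its successors then has $1-z\ge\alpha w\ge\delta$ one round later. Every agent is within distance $N-1$ of $j$, and the claim follows. ∎

*Proof of Lemma 3.* Put $a_{-1,i}=0$. Let a regular agent $i$ change its action at time $t$ exactly when $V_{t,i}$ is at most its conditional probability of doing so. That probability is $f(x_{t,i})$ or $f(1-x_{t,i})$, according to its previous action. This construction gives the correct law.

The inequality holds for $t=0,1$ by the choice of $\delta$. Suppose it holds at time $t\ge1$. Then agent $j$ changes its action with probability at least $h(\tau_{t,j})$, so it changes whenever it fires.

If $j$ fires and $w_{ij}>0$, then $i$ has observed both actions in the last two rounds. Both $x_{t+1,i}$ and $1-x_{t+1,i}$ are then at least $\lambda\alpha w\ge\delta$. In any case, each of these quantities is at least $\lambda$ times its previous value. This completes the induction.

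The argument needs only row sums at most 1, and $\delta\le\lambda/2$. It therefore covers the isolated component too. ∎

*Proof of Lemma 4.* Nobody fires in the first $n$ rounds with probability $H(n)^k$. This gives the tail bound and the lower bound on the truncated mean. If $G(\infty)>0$, then $m_k(t)\asymp t$ and the upper bound is trivial. Assume therefore that $H(n)\to0$.

We divide time into stages. A stage begins in a state where some age is zero. Let $M$ be the largest age in that state. Measuring time from the start of the stage, let it end at the first time $S\ge k$ at which some age is zero. Let $M'$ be the largest age at time $S$.

With probability $p=h(k)^{k^2}$, all variables $V$ in the first $k$ rounds are at most $h(k)$. Firing then spreads from an agent of age zero, and all agents fire at time $k-1$. On this event the stage ends in a restart, and $M'=0$.

Put $\Phi(M)=H(M)^{-(k-1)}$. We claim that

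$$\mathbb P(S>n)\le2^{k^2}H(n)\frac{\Phi(M)}{\Phi(M+n)}\qquad(n\ge0). \tag{11}$$

At time $k$, one age is at most $k$ and all ages are at most $M+k$. For $n\ge k$, the event $S>n$ requires that nobody fires at times $k,\dots,n-1$. Since $h$ is nonincreasing, this has probability at most

$$\frac{H(n)}{H(k)}\Bigl(\frac{H(M+n)}{H(M+k)}\Bigr)^{k-1}.$$

Now (11) follows from $H(j+1)\ge H(j)/2$. The same inequality shows that the right side of (11) is at least 1 for $n<k$. In particular, $S$ is finite almost surely.

We have $\Phi(j+1)-\Phi(j)\lesssim h(j)\Phi(j)$. Hence, by (11),

$$
\begin{aligned}
\mathbb E\,\Phi(M+S)-\Phi(M)
&=\sum_{n\ge0}\bigl(\Phi(M+n+1)-\Phi(M+n)\bigr)\mathbb P(S>n)\\
&\lesssim\Phi(M)\sum_{n\ge0}h(M+n)H(n).
\end{aligned}
$$

The last sum is dominated termwise by $\sum_nh(n)H(n)=1$, so it tends to zero as $M\to\infty$. We always have $M'\le M+S$, and $M'=0$ with probability at least $p$. Thus there is a constant $c$, independent of the state, such that

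$$\mathbb E\,\Phi(M')\le\mathbb E\,\Phi(M+S)-p\,\Phi(M)+1\le(1-p/2)\Phi(M)+c. \tag{12}$$

Now run successive stages from time 0, with lengths $S_0,S_1,\dots$ and initial largest ages $M_0=0,M_1,\dots$. Let $\nu$ be the number of stages up to and including the first that ends in a restart. Then $\mathbb P(\nu>j)\le(1-p)^j$ and $T\le\sum_{j<\nu}S_j$.

By (12), the numbers $e_j=\mathbb E[\Phi(M_j)\mathbb I\{\nu>j\}]$ satisfy

$$e_0=1,\qquad e_{j+1}\le(1-p/2)e_j+c(1-p)^j.$$

They are therefore summable. Finally, (11) implies $\mathbb P(S>n)\lesssim\Phi(M)H(n)^k$. Conditioning at the start of each stage gives

$$\mathbb E\min\{T,t\}\le\sum_j\mathbb E\bigl[\min\{S_j,t\}\,\mathbb I\{\nu>j\}\bigr]\lesssim m_k(t)\sum_je_j\lesssim m_k(t).$$

∎

*Proof of Lemma 5.* The ages at time 1 are at least their initial values. Monotonicity and the Markov property give $u_{t+1}\le u_t$.

Next we use a standard truncation argument; see [11]. Truncate each renewal interval at $t$, and add intervals until the sum first reaches $t$. The number used equals the number of restarts before time $t$, and their sum lies in $[t,2t]$. Writing $R(t)=\sum_{s<t}u_s$, Wald's identity gives

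$$t\le R(t)\,\mathbb E\min\{T,t\}\le2t.$$

By Lemma 4, $R(t)\asymp t/m_k(t)$.

Let $k=K$ and assume (H). Lemma 1(i) gives $R(Jt)/R(t)\gtrsim J^\gamma$, uniformly in the positive integers $J$ and $t$. Fix $J$ so that this ratio is always at least 2. Then

$$Jt\,u_t\ge R(Jt)-R(t)\ge R(t),$$

so $u_t\gtrsim1/m(t+1)$. This also holds for $t=0$. For $n\le t+1$, splitting according to the last restart gives

$$\mathbb P(A_t\le n)=\sum_{j=0}^{n-1}u_{t-j}\,\mathbb P(T>j)\gtrsim u_t\,m(n).$$

For larger $n$ the probability is 1. ∎

*Proof of Lemma 6.* If $\mathcal C$ has size 0, its opinion at time $s$ is at most $\lambda^s$. A union bound and Lemma 1(iii) give the claim. For size $k\ge1$, by Lemma 1(ii) it suffices to prove

$$p(t,n)\lesssim m_k(n)/m_k(t). \tag{13}$$

*Step 1: a dominating process.* Shift time so that the component starts at time $-N$. We first define a process $z_t$ with actions $\tilde a_{t,i}=\mathbb I\{U_{t,i}\le f(z_{t,i})\}$.

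If $\mathcal C$ is not the root, let $z_t=x_t$. Some row of $B$ sums to at most $1-w$, so some coordinate of $z_t$ is at most $1-\delta$ whenever $t>-N$.

If $\mathcal C$ is the root, exchange the labels 0 and 1 whenever all opinions exceed $\frac12$ in the current labels, including at the start. Let $z_t$ and $\tilde a_t$ be the opinions and actions in the current labels. By symmetry, the actions can be generated as stated. Some coordinate of $z_t$ is always at most $\frac12$. An exchange only lowers $z_t$, and none follows a round with $\tilde a_t=\mathbf 0$. So if $\tilde a$ vanishes on a time interval, the original actions are all equal there.

In both cases, $z_{t+1}\le\lambda z_t+\alpha B\tilde a_t$. Call a time $t\ge0$ *forced* if $U_{s,i}>1-\eta$ for all $i\in\mathcal C$ and $t-N<s\le t$. By Lemma 2, $\tilde a_t=\mathbf 0$ at forced times. Define $y_0=\mathbf 1$ and

$$b_{t,i}=\mathbb I\{U_{t,i}\le f(y_{t,i})\text{ and }t\text{ is not forced}\},\qquad y_{t+1}=\lambda y_t+\alpha Bb_t .$$

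By induction, $z_t\le y_t$ and $\tilde a_t\le b_t$ for $t\ge0$.

Let $v(t,n)$ be the probability that $b$ does not vanish identically on $[t-n,t)$. A copy of $y$ started from $\mathbf 1$ at a later time, with the same noise, dominates $y$. Since the noise is stationary, $v(t,n)$ is nonincreasing in $t\ge n$.

The law of $b$ does not depend on the initial opinions. Taking these to be $\frac12\mathbf 1$ and using Lemma 3, we obtain

$$u_{s+N+2}\le\mathbb P(a_{s+1}\ne a_s)\le v(s+2,2)\le2\,\mathbb P(b_s\ne\mathbf 0).$$

The renewal property gives $u_{s+N+2}\ge u_su_1^{N+2}$. Lemma 5 now yields

$$\sum_{s=0}^{n-1}\mathbb P(b_s\ne\mathbf 0)\gtrsim n/m_k(n). \tag{14}$$

*Step 2: long silences.* Fix $n\ge N$. For $j\ge1$, let $q_j$ be the probability that $b$ vanishes on $[2n,jn)$, with $q_1=q_2=1$. For $0\le s<n$, let $Q_s$ be the event that, for all $i\in\mathcal C$,

$$U_{s+l,i}>1-\eta\quad(1\le l\le N),\qquad U_{s+N+l,i}>f(\lambda^l)\quad(1\le l<jn).$$

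This event is independent of $b_s$ and has probability $\eta^{Nk}G(jn)^k$. It makes $b$ vanish on $[s+N,s+N+jn)$, an interval that contains $[2n,jn)$. At most $N$ of the events $\{b_s\ne\mathbf 0\}\cap Q_s$ can occur together. By (14),

$$q_j\gtrsim nG(jn)^k/m_k(n). \tag{15}$$

*Step 3: the last active block.* Let $t\ge n$ and $J=\lfloor t/n\rfloor$. Consider the blocks $I_l=[(l-1)n,ln)$ for $1\le l\le J$. The event $E_l$ that $b$ is nonzero somewhere in $I_l$ has probability at least $v(t,n)$.

Start a copy of $y$ from $\mathbf 1$ at time $(l+1)n$. It dominates $y$, and it is independent of $E_l$ because $n\ge N$. Consequently, with probability at least $v(t,n)q_{J-l+1}$, the event $E_l$ occurs and none of $E_{l+4},\dots,E_J$ does. This can happen for at most four values of $l$ simultaneously. Hence

$$v(t,n)\sum_{j=1}^Jq_j\le4.$$

Since $G$ decreases, $n\sum_{j\le J}G(jn)^k\ge m_k(t)-m_k(n)$. Together with (15) and $q_1=1$, this gives $\sum_{j\le J}q_j\gtrsim m_k(t)/m_k(n)$. Therefore

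$$v(t,n)\lesssim m_k(n)/m_k(t)\qquad(N\le n\le t).$$

Undoing the time shift, we have $p(t,n)\le v(t-N,\max\{n,N\})$ for $t\ge n+2N$, and (13) follows from (4). For $t<n+2N$, the right side of (13) is bounded away from zero, again by (4). ∎
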